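\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bS}{\mathbf{S}}
\DeclareMathOperator{\wt}{wt}

\begin{document}

\title{Two-Round Semiquantitative Group Testing with Saturation
Approaches the Counting Bound as the Number of Levels Grows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In semiquantitative group testing (SQGT) with saturation, each subject
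contributes an integer amount of sample to a pool, and a test reports the total
contributed by the defectives, truncated to $\tau$ levels. Identifying up to
$d$ defectives among $n$ subjects without error takes at least
$B=\log_\tau\sum_{i\le d}\binom ni$ tests. Cheraghchi, Gabrys and Milenkovic
came within a factor $\cO(\log\log\tau)$ of this bound in two rounds. We show
that $(1+\cO(\frac{\log\log\tau}{\log\tau}))B+2$ tests in two rounds suffice for
all $n$, $d$ and $\tau\ge4$. Hence, when $\tau$ and $B$ tend to infinity, two
rounds match unlimited adaptivity, including the leading constant. A second
two-round scheme decodes in polynomial time. It uses $\cO(B)+3$ tests for all
parameters, and $(1+o(1))B+3$ tests when both $\tau$ and $n/d$ tend to infinity.
The test matrices are nonbinary and are obtained probabilistically.
\end{abstract}

\section{Introduction}

Group testing (GT), which originates with Dorfman~\cite{D43}, locates the
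defective members of a population by examining pooled samples. A conventional
test says only whether its pool contains a defective. The two main resources are
the number of tests and the number of rounds in which they are
performed~\cite{DH00}. For $n$ subjects and at most $d$ defectives, two rounds
already give the optimal order $d\log\frac{2n}{d}$~\cite{BGV05}.

Other readouts lead to other models. A quantitative test returns the number of
defectives in the pool~\cite{L75}, and a threshold test compares this number
with prescribed values~\cite{D06}. In the semiquantitative group testing (SQGT)
model of Emad and Milenkovic~\cite{EM14,EM16}, subjects may contribute different
amounts of sample, and the defective total is passed through a quantizer. We are
concerned with the \emph{saturation model}, in which totals below $\tau-1$ are
reported exactly and all others are reported as $\tau-1$.

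Adaptive SQGT (ASQGT) was studied by Gabrys et al.~\cite{acdc}, whose worst-case
search procedures are close to the counting bound but take many rounds.
Cheraghchi, Gabrys and Milenkovic~\cite[Theorem~9]{CGM21} then gave a two-round
scheme with
\begin{equation}\label{eq:old}
\cO\Big(\frac{d\log\log\tau}{\log\tau}\log\frac nd\Big)
\end{equation}
tests. This is the closest earlier result and, to our knowledge, the best
previous two-round bound. Later work addresses related settings. For nonadaptive
tests with unit amounts, Kowalski and Pajak~\cite{KP21} showed that the optimum
is $\min\{(d/\tau)^2,n/\tau\}+d$ up to factors polylogarithmic in $n$. Nambiar
et al.~\cite{N24} designed a Dorfman-type two-stage SQGT protocol for PCR data.
When a vanishing error probability is allowed and $d=\Theta(n^\theta)$ with
$0<\theta<1$, the counting bound is reached by two rounds of conventional
tests~\cite{S19} and by one-bit tests with freely selectable
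thresholds~\cite{TMS26}. These last guarantees do not cover every defective set.

This paper determines the worst-case cost of two-round ASQGT to first order as
the number of levels grows. Let $B=\log_\tau\sum_{i\le d}\binom ni$ be the
counting bound. Theorem~\ref{th:main} states that for all $1\le d\le n$ and
$\tau\ge4$,
\[
\Big(1+\cO\Big(\frac{\log\log\tau}{\log\tau}\Big)\Big)B+2
\]
tests suffice. This removes the factor $\log\log\tau$ from~\eqref{eq:old} and
brings the leading constant down to one. No relation among $n$, $d$ and $\tau$
is needed, so the result covers constant $d$ as well as $d$ linear in $n$. Its
decoder uses exhaustive search. Theorem~\ref{th:eff} gives a different scheme
with polynomial-time decoding, which is order-optimal for all parameters and has
leading constant one whenever $\min\{\tau,n/d\}\to\infty$. As in~\cite{CGM21},
the matrices come from probabilistic arguments, while the resulting schemes are
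deterministic and make no errors. For fixed $\tau$ we do not determine the
leading constant.

The difficulty in both schemes is that a worst-case defective set can saturate
many tests. The first scheme uses sparse random tests to confine the candidates
to the vicinity of a low-dimensional affine space. This adapts the linear
independence argument of Zyablov and Pinsker~\cite{ZP81}; sparse checks were
analyzed by Fourier methods in~\cite{MRRSW20}. An expander and a stopping-set
argument~\cite{DPTRU02} then confine all deviations from that space to one short
list of subjects. The second scheme spends its first round on finding a
partition that spreads out the defectives. It then uses power sums as in BCH
decoding~\cite{MS77}, a version of the radix packing of~\cite{CGM21}, and the
bit-flipping decoder of Sipser and Spielman~\cite{SS96}. Splitting a population
until algebraic signatures become decodable is familiar from random
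access~\cite{GSP16}. Decoding from unsaturated pools appears in~\cite{KP21}, and
cheap repair of an approximate answer appears in~\cite{S19,TMS26}.

Section~\ref{sec:back} fixes the model. Section~\ref{sec:two} proves the main
theorem and extends it to a class of nonuniform thresholds.
Section~\ref{sec:eff} treats efficient decoding, and Section~\ref{sec:one} shows
that the main theorem fails for a single round.

\section{Terminology, Background, and Bounds}\label{sec:back}

Logarithms are binary unless a base is shown, and all constants in $\cO(\cdot)$
and $\Omega(\cdot)$ are absolute. We write $[n]=\{1,\dots,n\}$ and use $\wt$ and
$d_H$ for Hamming weight and distance.

Let $1\le d\le n$ and $\tau\ge2$ be integers. The defective set $I\subseteq[n]$
has an indicator vector $\bx$ in
\[
\cX=\{\by\in\{0,1\}^n:\wt(\by)\le d\}.
\]
A \emph{test} is a vector $\ba\in\mathbb{Z}_{\ge0}^n$ of sample amounts, and its
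outcome is $\min\{\ba\cdot\bx,\tau-1\}$. This is the nonbinary model
of~\cite{CGM21}. Lowering amounts above $\tau-1$ to $\tau-1$ changes no outcome.
A two-round scheme performs a fixed batch of tests, followed by a batch that may
depend on the first outcomes. It must recover every $\bx\in\cX$. Its cost is the
worst-case number of tests in both rounds together.

Put $N=|\cX|$. A test has at most $\tau$ outcomes, so a scheme with any number
of rounds needs at least
\[
B=\frac{\log N}{\log\tau}
\]
tests. From $N\ge(n/d)^d$ and $N\ge2^d$ we obtain
\begin{equation}\label{eq:N}
\log N\ge d\log\frac nd,\qquad \log N\ge\frac d2\log\frac{2n}d.
\end{equation}
Since $z\log(en/z)$ is increasing on $(0,n]$, we also have
\begin{equation}\label{eq:mono}
u\log\frac{2n}u\le\frac dR\log\frac{eRn}d
\quad\text{if } R\ge1,\ 1\le u\le \frac dR.
\end{equation}

Two classical bounds are used in Section~\ref{sec:one}. A binary matrix is
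\emph{$h$-disjunct} if no column support lies in the union of at most $h$ other
column supports. For $h\ge2$ and $n'$ sufficiently large in terms of $h$, such a
matrix with $n'$ columns has $\Omega(h^2\log n'/\log h)$ rows~\cite{DR82,F96}.
By the Plotkin bound, a binary code of length $n$ with minimum distance greater
than $n/2$ has at most $n+1$ words~\cite{MS77}.

\section{Two-Round ASQGT}\label{sec:two}

It is convenient to describe bipartite expanders by partitions. Consider $k$
partitions of $[n]$ and call their parts \emph{cells}. Cells from different
partitions are regarded as distinct, so each subject lies in exactly $k$ cells.
The family is a \emph{$(u,\delta)$-expander} if every $P\subseteq[n]$ with
$|P|\le u$ meets at least $(1-\delta)k|P|$ cells. Let $U(P)$ be the number of
cells that meet $P$ in exactly one subject. There are $k|P|$ incidences between
$P$ and the cells, so $P$ meets at most $U(P)+(k|P|-U(P))/2$ cells. Therefore
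\begin{equation}\label{eq:unique}
U(P)\ge(1-2\delta)k|P|\qquad\text{if }|P|\le u.
\end{equation}

The next lemma is standard. We give the proof because we also need control of
the cell sizes.

\begin{lemma}\label{lem:exp}
For every integer $1\le u\le n$ and every $0<\delta\le\frac12$, there is a
$(u,\delta)$-expander with $\cO(\delta^{-2}u\log\frac{2n}u)$ cells, each of size
at most $\lceil n/u\rceil$. The random construction below produces one with
probability at least $0.99$.
\end{lemma}
\begin{IEEEproof}
Let $\kappa=\log(8n/u)$, $k=\lceil\kappa/\delta\rceil$ and
$M=\lceil8eu/\delta\rceil$. Partition $[n]$ into the fibers of each of $k$
independent uniformly random maps $[n]\to[M]$. Fix $P$ of size $1\le j\le u$ and
reveal its $kj$ values one at a time. Each repeats an earlier value of the same
map with conditional probability at most $j/M$. If $P$ fails to expand, there
are at least $c=\lceil\delta kj\rceil$ repeats. This has probability at most
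\[
\binom{kj}{c}\Big(\frac jM\Big)^c\le\Big(\frac{ej}{\delta M}\Big)^c
\le\Big(\frac j{8u}\Big)^{\kappa j}.
\]
There are at most $(en/j)^j$ sets of size $j$, and $8^{\kappa-1}=(4n/u)^3$. The
total failure probability is thus at most
\[
\sum_{j\ge1}\Big(\frac{en}{8u}\,8^{1-\kappa}\Big)^j
\le\sum_{j\ge1}\Big(\frac e{512}\Big)^j<0.01.
\]
Finally, split each fiber into as few cells of size at most $\lceil n/u\rceil$
as possible. This preserves expansion and leaves at most $M+u$ cells per
partition.
\end{IEEEproof}

The \emph{load} of a cell is its number of defectives. Given an integer cutoff
$1\le t\le\tau-1$, a cell is \emph{heavy} if its load is at least $t$, and
\emph{light} otherwise. At most $dk/t$ cells are heavy. Testing each cell with
unit amounts identifies the heavy cells and gives the loads of the light ones. A
subject is \emph{masked} if it lies in at least $2\delta k$ heavy cells.

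\begin{claim}\label{cl:masked}
In a $(u,\delta)$-expander with cutoff $t>d/(\delta u)$, fewer than $u$ subjects
are masked.
\end{claim}
\begin{IEEEproof}
A set of $u$ masked subjects would meet at most
$dk/t+(1-2\delta)ku<(1-\delta)ku$ cells.
\end{IEEEproof}

For $t=1$, $\delta=\frac12$ and $u=2d+1\le n$, every defective is masked, so it
remains to test at most $2d$ subjects individually. (If $n\le2d$, test everyone
individually.) This is the known two-round scheme with $\cO(d\log\frac{2n}d)$
tests and polynomial-time decoding~\cite{BGV05,INR10,C13}. We call it the
\emph{conventional scheme} and use it when $\tau$ is bounded.

The following claim places all low-weight vectors that are invisible to the
light cells inside one short list. The vectors need not be binary.

\begin{claim}\label{cl:stop}
Consider a $(2s,\frac14)$-expander with $s\ge1$ and cutoff $t\ge2d/s$. There is
a set $L\subseteq[n]$ with $|L|\le s$, depending only on which cells are heavy,
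with the following property. If a vector $\bz$ over a field has $\wt(\bz)\le s$
and sums to zero on every light cell, then its support lies in $L$.
\end{claim}
\begin{IEEEproof}
Call $P$ a \emph{stopping set} if no light cell meets it in exactly one subject.
If $P$ is a stopping set and $|P|\le2s$, then all cells counted by $U(P)$ are
heavy. By~\eqref{eq:unique},
\[
k|P|/2\le dk/t\le ks/2,
\]
and so $|P|\le s$. A union of two stopping sets is a stopping set. Hence the
stopping sets of size at most $s$ are closed under union, and we let $L$ be the
union of all of them. The support of $\bz$ is one of these sets, since a sum
with exactly one nonzero term cannot vanish.
\end{IEEEproof}

We now construct the first-round matrix
$\bS=\big[\begin{smallmatrix}\bS^{(1)}\\ \bS^{(2)}\end{smallmatrix}\big]$. Until
Theorem~\ref{th:main}, assume that $\tau\ge\tau_0$ for a sufficiently large
absolute constant $\tau_0$. Set
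\[
\ell=\lceil\log\tau\rceil,\qquad s=\lfloor d/\ell^2\rfloor,\qquad
\rho=\min\{1,\ell^4/d\},
\]
and use Bertrand's postulate to choose a prime $p$ with
\begin{equation}\label{eq:p}
3<\frac\tau{12\ell^4}<p\le\frac\tau{6\ell^4}.
\end{equation}

The rows of $\bS^{(1)}$ are independent copies of the following \emph{random
test}. Each subject is independently \emph{active} with probability $\rho$.
Active subjects receive independent uniform amounts from $\{0,\dots,p-1\}$, and
the others receive $0$.

If $s\ge1$, the rows of $\bS^{(2)}$ are the indicators of the cells of a
$(2s,\frac14)$-expander from Lemma~\ref{lem:exp}. We use the cutoff $t=4\ell^2$,
which satisfies $2d/s\le t\le\tau-1$, and let $L$ be the set from
Claim~\ref{cl:stop}. If $s=0$, we omit $\bS^{(2)}$ and put $L=\emptyset$. The
conclusion of Claim~\ref{cl:stop} then holds trivially.

View $\cX$ as a subset of $\F_p^n$. A sequence $\bx_0,\dots,\bx_r\in\cX$ is
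\emph{scattered} if, for each $j\ge1$, the vector $\bx_j$ has Hamming distance
greater than $s$ from every point of the affine span of $\bx_0,\dots,\bx_{j-1}$
over $\F_p$.

\begin{claim}\label{cl:scat}
Let $1\le r\le\ell$ and let $\bx_0,\dots,\bx_r$ be scattered. A random test has
the same outcome on all $r+1$ vectors with probability at most $3p^{-r}$.
\end{claim}
\begin{IEEEproof}
Note that $p^{-r}\ge2^{-\ell^2}$. Put $h=6\ell^4$. The probability that the
support of $\bx_0$ has at least $h$ active subjects is at most
\[
\binom dh\rho^h\le\Big(\frac{ed\rho}h\Big)^h\le2^{-h}\le p^{-r}.
\]
Outside this event, $\ba\cdot\bx_0\le(h-1)(p-1)<\tau-1$ by~\eqref{eq:p}. Equal
outcomes then force equal integer sums, and in particular
\begin{equation}\label{eq:modp}
\ba\cdot(\bx_j-\bx_0)\equiv0\pmod p,\qquad j=1,\dots,r.
\end{equation}
It suffices to bound the unconditional probability of~\eqref{eq:modp} by
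$2p^{-r}$.

For $\bc\in\F_p^r$ let $\bz_\bc=\sum_jc_j(\bx_j-\bx_0)$. If $c_j$ is the last
nonzero entry of $\bc$, then $c_j^{-1}\bz_\bc$ is the difference between $\bx_j$
and an affine combination of its predecessors. Thus $\wt(\bz_\bc)\ge s+1$ for
all $\bc\ne\mathbf0$. Let $\omega$ be a primitive complex $p$-th root of unity.
For a single amount $a$ and a nonzero $z\in\F_p$ we have
$\mathbb{E}\,\omega^{az}=1-\rho$. By orthogonality of characters and
independence of the amounts, the probability of~\eqref{eq:modp} equals
\begin{align*}
p^{-r}\sum_{\bc}\mathbb{E}\,\omega^{\ba\cdot\bz_\bc}
&=p^{-r}+p^{-r}\sum_{\bc\ne\mathbf0}(1-\rho)^{\wt(\bz_\bc)}\\
&\le p^{-r}+(1-\rho)^{s+1}.
\end{align*}
The last term vanishes if $\rho=1$. Otherwise $\rho(s+1)\ge\ell^2$, and the term
is at most $e^{-\ell^2}\le p^{-r}$.
\end{IEEEproof}

Together, the two parts of $\bS$ leave few degrees of freedom for the second
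round.

\begin{lemma}\label{lem:first}
Let $1\le r\le\ell$ be an integer. One can choose $\bS^{(1)}$ with
\[
m=\Big\lfloor\Big(1+\frac1r\Big)\frac{\log N}{\log(p/3)}\Big\rfloor+1
\]
rows so that the following holds for every $\bx\in\cX$. The outcomes of $\bS$
determine sets $L,J\subseteq[n]$ with $|L|\le s$ and $|J|\le r-1$, and these
outcomes together with the entries of $\bx$ on $L\cup J$ determine $\bx$.
\end{lemma}
\begin{IEEEproof}
By Claim~\ref{cl:scat}, the expected number of scattered sequences of $r+1$
vectors with a common outcome vector under $\bS^{(1)}$ is at most
\[
N^{r+1}(3p^{-r})^m\le\big(N^{1+1/r}(p/3)^{-m}\big)^r<1.
\]
Fix a matrix $\bS^{(1)}$ for which there is no such sequence.

Let $F\subseteq\cX$ consist of all vectors that produce the observed outcomes of
$\bS$. They share the same heavy cells, the same loads on light cells, and hence
the same set $L$. Take a longest scattered sequence in $F$. It has at most $r$
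members, so its affine span $V$ has dimension at most $r-1$. Since the sequence
cannot be extended, every $\by\in F$ can be written over $\F_p$ as
\[
\by=\bv+\bz,\qquad\bv\in V,\quad\wt(\bz)\le s.
\]
The vector $\bv$ is an affine combination of members of $F$, so on each light
cell it has the same sum as $\by$ modulo $p$. Thus $\bz$ sums to zero on every
light cell, and by Claim~\ref{cl:stop} it is supported in $L$.

Consequently, the restriction of each $\by\in F$ to $[n]\setminus L$ lies in the
projection of $V$ onto these coordinates. This projection is an affine space of
dimension at most $r-1$, so its points are determined by some set $J$ of at most
$r-1$ coordinates. Two members of $F$ that agree on $L\cup J$ are therefore
equal.
\end{IEEEproof}

Unlike the list produced by a list-disjunct matrix, $L\cup J$ need not contain
the defectives, and it may be much smaller than $d$. We can now prove the main
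result.

\begin{theorem}\label{th:main}
For all $1\le d\le n$ and $\tau\ge4$, there is a nonbinary two-round scheme for
the saturation model that identifies every set of at most $d$ defectives with at
most
\[
\Big(1+\cO\Big(\frac{\log\log\tau}{\log\tau}\Big)\Big)B+2
\]
tests. With $\cO(\sqrt B)$ additional tests, the second round can be made to
consist of individual tests only.
\end{theorem}
\begin{IEEEproof}
For $4\le\tau<\tau_0$, the ratio $\log\log\tau/\log\tau$ is bounded away from
zero, and the conventional scheme uses $\cO(B)$ tests by~\eqref{eq:N}. So let
$\tau\ge\tau_0$, and use the matrix $\bS$ of Lemma~\ref{lem:first} in the first
round. By~\eqref{eq:p}, $\log(p/3)\ge\log\tau-4\log\ell-\log36$. Hence
\[
m\le\Big(1+\frac1r\Big)\Big(1+\cO\Big(\frac{\log\ell}\ell\Big)\Big)B+1.
\]
In the second round, test the members of $L$ individually. By
Lemma~\ref{lem:exp}, \eqref{eq:mono} and~\eqref{eq:N}, these tests and the rows
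of $\bS^{(2)}$ together number
\[
\cO\Big(\frac d{\ell^2}\log\frac{e\ell^2n}d\Big)
=\cO\Big(\frac{\log\ell}{\ell^2}\log N\Big)
=\cO\Big(\frac{\log\ell}\ell B\Big).
\]

For the first assertion take $r=\ell$. A single second-round test gives the
members of $J$ the amounts $1,2,4,\dots$. Its total is at most
$2^{\ell-1}-1<\tau-1$, so it reveals $\bx$ on $J$.

For the second assertion take $r=\min\{\ell,\lceil\sqrt B\rceil\}$ and test $J$
individually. Then $|J|\le\sqrt B$ and $B/r\le B/\ell+\sqrt B$.
\end{IEEEproof}

General thresholds were posed as an open problem in~\cite{CGM21}. Rescaling
settles the two-round problem asymptotically for a class of them. Given integers
$0=\eta_0<\eta_1<\dots<\eta_{\tau-1}$, let a test return the largest $i$ with
$\eta_i\le\ba\cdot\bx$. The counting bound is still $B$.

\begin{corollary}\label{cor:general}
Let $\tau\to\infty$, and suppose that the gaps $G_i=\eta_i-\eta_{i-1}$ are
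nondecreasing in $i$ and that $\log(\eta_{\tau-1}/\eta_1)=\tau^{o(1)}$. Then two
rounds and $(1+o(1))B+2$ nonbinary tests suffice, uniformly in $n$ and $d$. This
includes $\eta_i=i^c$ for every fixed integer $c\ge1$.
\end{corollary}
\begin{IEEEproof}
For $j\ge2$ we have $G_j/\eta_j\le\ln(\eta_j/\eta_{j-1})$. Summing over $j$
shows that some $j$ satisfies
\[
\frac{\eta_j}{G_j}\ge\frac{\tau-2}{\ln(\eta_{\tau-1}/\eta_1)}=\tau^{1-o(1)}.
\]
Each interval $[\eta_{i-1},\eta_i)$ with $i\le j$ contains at most one multiple
of $G_j$. The outcome of the test $G_j\ba$ therefore determines
$\min\{\ba\cdot\bx,\tau'-1\}$, where $\tau'=\lceil\eta_j/G_j\rceil+1$. Apply
Theorem~\ref{th:main} with $\tau'$ levels.
\end{IEEEproof}

\section{Two-Round ASQGT with Efficient Decoding}\label{sec:eff}

To decode in polynomial time, we move almost all tests to the second round. The
first tool packs many sums into few tests. A number may be split between tests,
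which avoids losing a constant factor to rounding.

\begin{claim}\label{cl:pack}
Let $w,g\ge1$ be integers with $\beta=\lfloor\log\tau\rfloor-g\ge1$. Let
$\ba_1,\dots,\ba_K\in\{0,\dots,2^w-1\}^n$, and suppose that the support of each
contains fewer than $2^g$ defectives. Then all the integers $\ba_i\cdot\bx$ can
be read from $\lceil K(w+g)/\beta\rceil$ nonadaptive tests.
\end{claim}
\begin{IEEEproof}
Give each subject a bit string made of $K$ blocks. Block $i$ holds the $w$ bits
of the subject's entry in $\ba_i$, least significant first, followed by $g$
zeros. Cut the positions into consecutive windows of length $\beta$, the last
possibly shorter. Each window defines a test, in which a subject's amount is the
integer written in that window, again least significant bit first.

Call the data positions of one block inside one window a \emph{piece}. If a
piece has $j$ bits, the sum of its values over the defectives is less than
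$2^{j+g}$. Successive pieces in a window are separated by $g$ zeros. Their sums
therefore occupy disjoint ranges of binary digits in the total, and the total is
less than $2^{\beta+g}\le\tau$. So the outcome reveals the sum of every piece.
Adding the suitably shifted sums of the pieces of block $i$ gives
$\ba_i\cdot\bx$.
\end{IEEEproof}

The second tool is classical~\cite{MS77}.

\begin{claim}\label{cl:power}
Let $q$ be prime and $h<q$. A set $Y\subseteq\F_q\setminus\{0\}$ with $|Y|\le h$
can be recovered from the sums $\sum_{y\in Y}y^i$, $1\le i\le h$, in time
polynomial in $q$.
\end{claim}
\begin{IEEEproof}
Since $1,\dots,h$ are invertible in $\F_q$, Newton's identities give the
coefficients of $X^{h-|Y|}\prod_{y\in Y}(X-y)$. Its nonzero roots are found by
trying all field elements.
\end{IEEEproof}

The third tool is the decoder of~\cite{SS96}, run on the light cells.

\begin{claim}\label{cl:flip}
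Consider a $(2s,\frac18)$-expander with $s\ge1$, and let $L$ be its set of
masked subjects. Given the light cells and their loads, the entries of $\bx$ on
$L$, and any $\by\in\{0,1\}^n$ with $d_H(\bx,\by)\le s$, one can recover $\bx$
in time polynomial in $n$ and $k$.
\end{claim}
\begin{IEEEproof}
First correct $\by$ on $L$. Let $E\subseteq[n]\setminus L$ be the set on which
$\bx$ and the current $\by$ differ. A light cell is \emph{violated} if its load
and the sum of $\by$ on it have different parities, that is, if it meets $E$ in
an odd number of subjects. Each member of $E$ lies in fewer than $k/4$ heavy
cells. So if $1\le|E|\le2s$, then by~\eqref{eq:unique} the number of violated
cells exceeds
\begin{equation}\label{eq:viol}
\tfrac34k|E|-\tfrac14k|E|=\tfrac12k|E|,
\end{equation}
and some member of $E$ lies in more than $k/2$ of them.

While some subject outside $L$ lies in more than $k/2$ violated cells, flip its
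entry in $\by$. The number of violated cells starts at no more than $ks$ and
decreases with each flip. By~\eqref{eq:viol}, $|E|$ never equals $2s$. It starts
at no more than $s$ and changes by one per flip, so it stays below $2s$. The
process thus stops after at most $ks$ flips, and it can stop only when
$E=\emptyset$.
\end{IEEEproof}

\begin{theorem}\label{th:eff}
For all $1\le d\le n$ and $\tau\ge2$, there is a nonbinary two-round scheme for
the saturation model with $\cO(B)+3$ tests whose second round and output are
computed from the first-round design and the outcomes in time polynomial in $n$
and $\log\tau$. If $\mu=\min\{\tau,n/d\}\ge4$, it uses at most
\[
\Big(1+\cO\Big(\frac{\log\log\mu}{\log\mu}\Big)\Big)
\frac{d\log(n/d)}{\log\tau}+3
\]
tests. A first-round design that works for all defective sets can be sampled in
polynomial time with probability at least $0.98$.
\end{theorem}
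\begin{IEEEproof}
Write $D=d\log(n/d)/\log\tau$, so that $D\le B$ by~\eqref{eq:N}. Let $\mu_0$ be
a sufficiently large absolute constant. If $\tau<\mu_0$, use the conventional
scheme. Otherwise, if $n/d<\mu_0$, test the subjects in groups of
$\lfloor\log\tau\rfloor$ with amounts $1,2,4,\dots$. In both cases the cost is
$\cO(B)+1$, and it is $\cO(D)+1$ when $\mu\ge4$. We may therefore assume that
$\mu\ge\mu_0$. Set
\[
\lambda=\lceil\log\mu\rceil,\quad g=\lceil9\log\lambda\rceil,\quad t=2^g,\quad
b=\Big\lfloor\frac{3\lambda^6n}d\Big\rfloor.
\]
Then $\lambda>16$, $\lambda^9\le t\le\tau-1$ and $3\lambda^6\le n/d$. In
particular, $b\le(n/d)^2$. We first suppose that $d\ge\lambda^6$.

\emph{First round.} Put
\[
u=\lfloor d/\lambda^6\rfloor,\qquad\delta=1/(8\lambda^2),\qquad
s=\lfloor d/\lambda^2\rfloor,
\]
so that $u\ge d/(2\lambda^6)$ and $s\ge d/(2\lambda^2)$. Use Lemma~\ref{lem:exp}
to sample a $(u,\delta)$-expander $\cG_1$ and a $(2s,\frac18)$-expander $\cG_2$.
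This is the only random step. All cells have size at most $b$, and
by~\eqref{eq:mono} their total number is
\begin{equation}\label{eq:cells}
\cO\Big(\frac d{\lambda^2}\log\frac{e\lambda^6n}d\Big)
=\cO\Big(\frac d{\lambda^2}\log\frac nd\Big).
\end{equation}
The first round finds the heavy cells, for the cutoff $t$, and the loads of the
light cells.

For any $K$ pools of size at most $b$, this information costs at most
\begin{equation}\label{eq:countcost}
6K\lambda/\log\tau+1
\end{equation}
tests. Indeed, if $\log\tau\le6\lambda$, test each pool separately. Otherwise
$\mu=n/d$, and so $b\le2^{2\lambda}$. Apply Claim~\ref{cl:pack} with $w=1$ and
with $2\lambda+1$ in place of $g$. Each block has $2\lambda+2\le3\lambda$ bits
and $\beta\ge\frac12\log\tau$, which gives~\eqref{eq:countcost}.
By~\eqref{eq:cells}, the first round thus uses $\cO(D/\lambda)+1$ tests.

\emph{Choice of a partition.} We have $d/(\delta u)\le16\lambda^8<t$. By
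Claim~\ref{cl:masked}, fewer than $u$ subjects are masked in $\cG_1$. Every
other defective lies in a heavy cell in less than a $2\delta$ fraction of the
partitions. By averaging, some partition of $\cG_1$ has at most
\[
u+2\delta d\le\frac d{\lambda^6}+\frac d{4\lambda^2}\le s
\]
defectives in heavy cells. Select the partition whose light cells have the
largest total load. It is computable from the outcomes, and it minimizes the
number of defectives in heavy cells, so that number is at most $s$.

\emph{Second round.} Since $t>8\lambda^2\ge4d/s$, the set $L$ of subjects masked
in $\cG_2$ has fewer than $2s$ elements by Claim~\ref{cl:masked}. Applying
\eqref{eq:countcost} to singleton pools, we learn $\bx$ on $L$ with
$\cO(D/\lambda)+1$ tests.

Choose a prime $b<q\le2b$. Label the members of each light cell $C$ of the
selected partition by $1,\dots,|C|$. If $C$ has load $h$, form vectors
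$\ba_{C,1},\dots,\ba_{C,h}$ supported in $C$, where $\ba_{C,i}$ assigns the
residue $y^i\bmod q$ to the member labeled $y$. There are at most $d$ vectors in
all. Each support contains fewer than $2^g$ defectives, and the entries have
$w=\lceil\log q\rceil\le\log(n/d)+\cO(\log\lambda)$ bits. By
Claim~\ref{cl:pack}, all the sums $\ba_{C,i}\cdot\bx$ are obtained with at most
\begin{equation}\label{eq:maincost}
\frac{d(w+g)}{\lfloor\log\tau\rfloor-g}+1
\le\Big(1+\cO\Big(\frac{\log\lambda}\lambda\Big)\Big)D+1
\end{equation}
tests. Here we used that $\log(n/d)$ and $\log\tau$ are both at least
$\lambda-1$. The three costs add up to the stated bound.

\emph{Decoding.} Each load satisfies $h\le b<q$, so Claim~\ref{cl:power}
recovers the defectives in all light cells of the selected partition. Their
indicator vector $\by$ satisfies $d_H(\bx,\by)\le s$. Claim~\ref{cl:flip},
applied to $\cG_2$, then recovers $\bx$. Since $q\le2n^2$, every step takes
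polynomial time.

It remains to treat $d<\lambda^6$. Then $n\le b$ and $d<2^g$. Omit the expanders
and apply the power-sum step to the single cell $[n]$ with $h=d$.
Claim~\ref{cl:power} recovers $I$ directly, at the cost~\eqref{eq:maincost}.
\end{IEEEproof}

\section{Nonadaptive SQGT}\label{sec:one}

We finally check that Theorem~\ref{th:main} cannot hold for one round. Part~(a)
below combines the saturation argument used for unit amounts in~\cite{KP21} with
the bound for disjunct matrices. Part~(b) is the usual passage from distinct
subset sums to codes.

\begin{proposition}\label{pr:one}
Let $\bS$ be an $m\times n$ test matrix under which all members of $\cX$ have
distinct outcome vectors in the saturation model.
\begin{itemize}
\item[(a)] If $h=\lfloor\frac{d-1}{\tau-1}\rfloor\ge2$ and $n$ is sufficiently
large in terms of $d$, then $m=\Omega(h^2\log n/\log h)$.
\item[(b)] If $d\ge n/4$, then $m\ge(n-2\log(n+1))/\log(n\tau)$.
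\end{itemize}
\end{proposition}
\begin{IEEEproof}
(a) A \emph{cover} of subject $j$ is a set of at most $h$ other subjects whose
column supports together contain that of $j$. No column is zero, so covers are
nonempty. Suppose that $j$ has $\tau-1$ pairwise disjoint covers. Their union
$I$ has at most $d-1$ elements and saturates every test containing $j$. Then $I$
and $I\cup\{j\}$ have the same outcomes, a contradiction.

Hence the union $W_j$ of a maximal family of disjoint covers of $j$ has at most
$d-1$ elements, and it meets every cover of $j$. The graph joining each $j$ to
the members of $W_j$ has average degree at most $2(d-1)$. By Tur\'an's theorem,
it has an independent set of size at least $n/(2d)$. No member of this set has a
cover inside it, so the corresponding column supports form an $h$-disjunct
matrix. The bound from Section~\ref{sec:back} now applies.

(b) We may assume that all entries are at most $\tau-1$. Classify the vectors
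$\by\in\{0,1\}^n$ by $\wt(\by)$ and the untruncated product $\bS\by$. There are
at most $(n+1)(n\tau)^m$ classes. Suppose that two distinct vectors in one class
have distance at most $2d$. Deleting their common support leaves two distinct
members of $\cX$ with equal outcomes, a contradiction. Each class therefore has
minimum distance greater than $n/2$, and the Plotkin bound yields
$2^n\le(n+1)^2(n\tau)^m$.
\end{IEEEproof}

By~(a), one round loses an unbounded factor when $d/(\tau^2\log d)\to\infty$ and
$n$ is sufficiently large in terms of $d$. By~(b), it can lose even when $\tau$
is very large. If $d=\lceil n/4\rceil$, $\log n=o(\log\tau)$ and
$\log\tau=o(n)$, then one round needs $(1-o(1))n/\log\tau$ tests. Two rounds
need only $(H(\frac14)+o(1))n/\log\tau$, where $H$ is the binary entropy
function and $H(\frac14)<0.812$.

We have not used the nonadaptive lower bound of order
$d^2\log_dn/(\log\tau)^3$ announced in~\cite{CGM21}, because it requires some
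restriction on $\tau$. For $\tau=d^2$ and large $d$, Claims~\ref{cl:pack}
and~\ref{cl:power} applied to the single cell $[n]$ give a nonadaptive scheme
with $\cO(d\log_dn)$ tests.

\textbf{Open Problems.} The following questions about two rounds are not settled
here.
\begin{itemize}
\item Can the relative excess $\cO(\log\log\tau/\log\tau)$ in
Theorem~\ref{th:main} be lowered to $\cO(1/\log\tau)$?
\item Is leading constant one attainable with polynomial-time decoding for every
fixed ratio $d/n$, or with explicit matrices for all $n$ and $d$?
\item What is the optimal cost for geometrically growing thresholds, which
Corollary~\ref{cor:general} does not cover?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{D43} R.~Dorfman, ``The detection of defective members of large
populations,'' \emph{Ann. Math. Statist.}, vol.~14, pp.~436--440, 1943.

\bibitem{DH00} D.-Z.~Du and F.~K.~Hwang, \emph{Combinatorial Group Testing and
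Its Applications}, 2nd~ed. World Scientific, 2000.

\bibitem{BGV05} A.~De~Bonis, L.~Gasieniec, and U.~Vaccaro, ``Optimal two-stage
algorithms for group testing problems,'' \emph{SIAM J. Comput.}, vol.~34, no.~5,
pp.~1253--1270, 2005.

\bibitem{L75} B.~Lindstr\"om, ``Determining subsets by unramified experiments,''
in \emph{A Survey of Statistical Design and Linear Models}, 1975.

\bibitem{D06} P.~Damaschke, ``Threshold group testing,'' in \emph{General Theory
of Information Transfer and Combinatorics}, LNCS 4123, 2006, pp.~707--718.

\bibitem{EM14} A.~Emad and O.~Milenkovic, ``Semiquantitative group testing,''
\emph{IEEE Trans. Inf. Theory}, vol.~60, no.~8, pp.~4614--4636, 2014.

\bibitem{EM16} A.~Emad and O.~Milenkovic, ``Code construction and decoding
algorithms for semi-quantitative group testing with nonuniform thresholds,''
\emph{IEEE Trans. Inf. Theory}, vol.~62, no.~4, pp.~1674--1687, 2016.

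\bibitem{acdc} R.~Gabrys, S.~Pattabiraman, V.~Rana, J.~Ribeiro, M.~Cheraghchi,
V.~Guruswami, and O.~Milenkovic, ``AC-DC: Amplification curve diagnostics for
Covid-19 group testing,'' arXiv:2011.05223, 2020.

\bibitem{CGM21} M.~Cheraghchi, R.~Gabrys, and O.~Milenkovic, ``Semiquantitative
group testing in at most two rounds,'' arXiv:2102.04519, 2021.

\bibitem{KP21} D.~R.~Kowalski and D.~Pajak, ``Efficient deterministic
quantitative group testing for precise information retrieval,''
arXiv:2112.02427, 2021.

\bibitem{N24} A.~Nambiar, C.~Pan, V.~Rana, M.~Cheraghchi, J.~Ribeiro, S.~Maslov,
and O.~Milenkovic, ``Semi-quantitative group testing for efficient and accurate
qPCR screening of pathogens with a wide range of loads,'' \emph{BMC
Bioinformatics}, vol.~25, art.~195, 2024.

\bibitem{S19} J.~Scarlett, ``Noisy adaptive group testing: Bounds and
algorithms,'' arXiv:1803.05099, 2018.

\bibitem{TMS26} T.-K.~Tran, D.~McMorrow, and J.~Scarlett, ``Group testing with
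selectable thresholds,'' arXiv:2607.14448, 2026.

\bibitem{ZP81} V.~V.~Zyablov and M.~S.~Pinsker, ``List cascade decoding,''
\emph{Probl. Peredachi Inf.}, vol.~17, no.~4, pp.~29--33, 1981.

\bibitem{MRRSW20} J.~Mosheiff, N.~Resch, N.~Ron-Zewi, S.~Silas, and M.~Wootters,
``LDPC codes achieve list decoding capacity,'' in \emph{Proc. FOCS}, 2020,
arXiv:1909.06430.

\bibitem{DPTRU02} C.~Di, D.~Proietti, I.~E.~Telatar, T.~J.~Richardson, and
R.~L.~Urbanke, ``Finite-length analysis of low-density parity-check codes on the
binary erasure channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~6,
pp.~1570--1579, 2002.

\bibitem{MS77} F.~J.~MacWilliams and N.~J.~A.~Sloane, \emph{The Theory of
Error-Correcting Codes}. North-Holland, 1977.

\bibitem{SS96} M.~Sipser and D.~A.~Spielman, ``Expander codes,'' \emph{IEEE
Trans. Inf. Theory}, vol.~42, no.~6, pp.~1710--1722, 1996.

\bibitem{GSP16} J.~Goseling, \v{C}.~Stefanovi\'c, and P.~Popovski,
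``Sign-compute-resolve for tree splitting random access,'' arXiv:1602.02612,
2016.

\bibitem{DR82} A.~G.~D'yachkov and V.~V.~Rykov, ``Bounds on the length of
disjunctive codes,'' \emph{Probl. Peredachi Inf.}, vol.~18, no.~3, pp.~7--13,
1982.

\bibitem{F96} Z.~F\"uredi, ``On $r$-cover-free families,'' \emph{J. Combin.
Theory Ser. A}, vol.~73, no.~1, pp.~172--173, 1996.

\bibitem{INR10} P.~Indyk, H.~Q.~Ngo, and A.~Rudra, ``Efficiently decodable
non-adaptive group testing,'' in \emph{Proc. SODA}, 2010, pp.~1126--1142.

\bibitem{C13} M.~Cheraghchi, ``Noise-resilient group testing: Limitations and
constructions,'' \emph{Discrete Appl. Math.}, vol.~161, pp.~81--95, 2013.

\end{thebibliography}

\end{document}
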